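# Generally convergent rational iterative methods for complex polynomial systems in two or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

McMullen proved that no rational iterative method is generally convergent for complex polynomials of degree at least four in one variable. We show that this theorem does not extend to systems: generally convergent rational methods exist in every degree and every dimension $n\ge2$. For $n\ge3$ we give a family of arbitrarily high local order that converges from almost every complex starting point. This holds for every system that has no solutions at infinity, has at least three distinct solutions, and whose distinct solutions have distinct first coordinates. Multiple solutions are allowed and do not lower the order. For $n=2$ we obtain general convergence at a sublinear rate and, with a second method, almost everywhere convergence of arbitrarily high R-order on the same class of systems. The methods use elimination, and we make no claim about their efficiency.

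**keywords:** Nonlinear systems, iterative methods, convergence order, general convergence, multiple roots, dynamics.

## 1 Introduction

The order of an iterative method for $F(x)=0$ says nothing about starting points far from a solution. For this reason, new methods are usually accompanied by pictures of their basins of attraction. Hueso, Martínez and Teruel [1] drew such pictures for members of their parametric families of orders four and six, applied to two real quadratic equations. They observed convergence on almost the whole plane, and left periodic orbits and double or missing roots for later study. Here we ask whether any rational method for systems can be proved to converge almost everywhere.

Let $\mathcal P_{n,d}$ be the space of systems of $n$ complex polynomials of degree at most $d$ in $n$ unknowns, with $d\ge2$. A *rational method* is an iteration $x^+=\Phi(F,x)$, where $\Phi$ is rational in $x\in\mathbb C^n$ and in the coefficients of $F$. Following Smale [2], it is *generally convergent* if the orbit converges to a solution for all $(F,x)$ in an open set of full measure.

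In the scalar case, McMullen [3] proved that no such method exists for $d\ge4$. Shub and Smale [4] obtained generally convergent methods for systems by allowing complex conjugation, and pointed out that McMullen's theorem was not known in several variables. Other positive results use towers of iterations [5], many starting points [6], or a relaxation parameter drawn at random in each step (Sumi [7]). One can also apply the power method to a multiplication matrix, but its state has dimension $d^n$.

In the multidimensional case, Newton's method for two quadratic equations was studied in [8]. The Weierstrass and Ehrlich–Aberth iterations, which act on several variables, are not generally convergent [9, 10]. To our knowledge, the existence of a generally convergent rational method for systems has remained open.

In this work we construct such methods for all $n\ge2$. As in [1], we start from a family whose order does not depend on a free parameter. We then let the parameter change at every step. That this can destroy spurious attractors is the idea of [7]. However, a rational method has neither random numbers nor memory. We therefore store the parameter in the iterate itself and move it by a chaotic map. For $n\ge3$ this can be done so that the solutions are ordinary superattracting fixed points.

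The methods and their local order are presented in section 2. Section 3 analyzes the motion of the parameter. General convergence is proved in section 4 for $n\ge3$ and in section 5 for $n=2$. Section 6 contains the conclusions.

## 2 New families of iterative methods

We call $F\in\mathcal P_{n,d}$ *admissible* if:

- (A1) the homogeneous parts of degree $d$ have no common zero other than $0$;
- (A2) there are at least three distinct solutions, and distinct solutions have distinct first coordinates.

Under (A1) there are $N=d^n$ solutions $\alpha=(\alpha_1,\dots,\alpha_n)$, counted with multiplicity. A generic linear change of unknowns ensures the second half of (A2). With sums and products taken over these $N$ solutions, let

$$f(z)=\prod(z-\alpha_1),\quad u=\frac f{f'},\quad z_*=\frac1N\sum\alpha_1,\quad \gamma_i(z)=u(z)\sum\frac{\alpha_i}{z-\alpha_1}.$$

The coefficients of $\prod(t_0+t_1\alpha_1+\dots+t_n\alpha_n)$ are rational functions over $\mathbb Q$ of those of $F$, defined whenever (A1) holds [11, Chapter 3]. Hence $f,u,z_*,\gamma_i$ are rational in $F$. This is the rational univariate representation [12].

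The system $x_{i+1}=x_i^d$ $(i<n)$, $x_n^d=1$ has $f=z^N-1$. So a nonempty Zariski open set of systems is admissible, with simple solutions and $f(z_*)\ne0$.

Let $R$ be the set of zeros of $f$. At $r=\alpha_1\in R$, the function $u$ has a simple zero, and $\gamma_i$ is holomorphic with $\gamma_i(r)=\alpha_i$. Therefore

$$z=x_1,\qquad y_i=x_{i+1}-\gamma_{i+1}(x_1),\quad 1\le i<n,\tag{1}$$

is a birational change of coordinates. It is biholomorphic near each solution, which it sends to $(r,0)$. We write all methods in these coordinates.

For $p\ge2$, consider the scalar family with parameter $s$ given by

$$H(z)=\frac{u(z)^6}{z-z_*},\qquad E(z,s)=\frac{z+sH(z)}{1+H(z)},\tag{2}$$

$$K(z)=\frac{\sum\alpha_1(z-\alpha_1)^{-p}}{\sum(z-\alpha_1)^{-p}},\qquad T(z,s)=K(E(z,s)).\tag{3}$$

The map $K$ is rational in the coefficients of $f$. It is the order $p$ version of Schröder's method for multiple roots [13].

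To move $s$ we use a Lattès map [14]. Let $\Theta$ be the multiple of the Weierstrass function of $\mathbb Z+i\mathbb Z$ with set of branch values $V=\{0,1,-1,\infty\}$. Then

$$\Theta(2t)=\frac{(\Theta(t)^2+1)^2}{4\Theta(t)(\Theta(t)^2-1)}.$$

Fix a power of two $\lambda$ with $m=\lambda^2\ge512N^2$, and define $\Lambda$ by $\Lambda(\Theta(t))=\Theta(\lambda t)$. This rational map has degree $m$, its critical points are simple, and its critical values lie in $V$. Let $P=(P_1,P_2)$ be homogeneous of degree $m$, with integer coefficients, such that $P_1(a,b)/P_2(a,b)=\Lambda(a/b)$. Put

$$L(w)=P(w)+(2M,M),\qquad w\in\mathbb C^2,$$

where $M$ is a large integer, chosen in Lemma 2 independently of $F$.

For $n\ge3$ and $p\ge m+2$, the method $\mathrm G_p$ is

$$z^+=T\Big(z,\frac{y_1}{1+y_2}\Big),\qquad (y_1^+,y_2^+)=u(z^+)\,L\Big(\frac{(y_1,y_2)}{u(z)}\Big),\qquad y_i^+=0\ \ (i\ge3).\tag{4}$$

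**Theorem 1** *Let $n\ge3$, $p\ge m+2$, and let $F$ be admissible. Near every solution $\alpha$, simple or multiple, the method $\mathrm G_p$ is holomorphic and satisfies $\|x^+-\alpha\|=O(\|x-\alpha\|^p)$.*

**Proof:** Near $(r,0)$ the function $s=y_1/(1+y_2)$ is holomorphic. We have

$$E(z,s)-z=(s-z)\frac{H}{1+H},\qquad H=O((z-r)^5),\qquad K(z)-r=O((z-r)^p).\tag{5}$$

So $z^+-r$ and $u(z^+)$ are holomorphic multiples of $(z-r)^p$. Since $u$ has a simple zero at $r$,

$$(y_1^+,y_2^+)=\frac{u(z^+)}{u(z)^m}P(y_1,y_2)+u(z^+)(2M,M)$$

is holomorphic and is $O(|z-r|^{p-m}\|y\|^m+|z-r|^p)$. □

## 3 Dynamics of the parameter

Put $w=(a,b)=(y_1,y_2)/u(z)$ and $\sigma=a/b$. Then (4) becomes

$$w_{k+1}=L(w_k),\qquad z_{k+1}=T(z_k,s_k),\qquad s_k=\frac{a_ku(z_k)}{1+b_ku(z_k)}.\tag{6}$$

In this section we show that $w_k$ almost always tends to infinity, while $\sigma_k$ follows an orbit of $\Lambda$.

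We write $\operatorname{dist}$ for the chordal distance on the sphere $\widehat{\mathbb C}$, normalized so that $\operatorname{dist}(\sigma,\infty)=|b|/|w|$. Euclidean discs are denoted by $D(t,\rho)$. The letters $c,C$ denote positive constants that may change from line to line. We set

$$\eta_k=\exp(-3^k),\qquad\varepsilon_k=\exp(-4^k).$$

**Lemma 1** *Let $g$ be a holomorphic map, at most $D$ to one, between manifolds of equal dimension that carry measures with densities. Suppose that, for every $\rho>0$, its Jacobian with respect to these measures is at least $\rho^{2q}/B$ outside a set of measure at most $B\rho^2$. Then the preimage of a set of measure $v$ has measure at most $(1+D)Bv^{1/(q+1)}$.*

**Proof:** By change of variables, the preimage has measure at most $B\rho^2+DBv\rho^{-2q}$. Take $\rho^{2q+2}=v$. □

**Lemma 2** *If $M$ is large, then for almost every $w_0$ we have $\log|w_k|\asymp m^k$ and $\operatorname{dist}(\sigma_k,V)\ge\eta_k$ for all large $k$.*

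**Proof:** Since $|P(w)|\asymp|w|^m$, we have $|L(w)|\ge2|w|$ for $|w|\ge CM^{1/m}$. So the set $Q$ of points that do not escape lies in the ball of this radius, and $L(Q)\subset Q$. For $w\in Q$,

$$P(M^{-1/m}w)=-(2,1)+O(M^{1/m-1}).$$

The point $-(2,1)$ is a regular value of the proper map $P$, because $2\notin V$. Hence, for large $M$, we have $|\det DL|\ge cM^{2(m-1)/m}\ge2m$ on $Q$. As $L$ is at most $m^2$ to one, $4m^2\operatorname{vol}Q\le m^2\operatorname{vol}Q$. Thus $Q$ is null. Outside $Q$ we have $\log|w_k|\asymp m^k$.

Preimages of null sets under $L$ are null. So it suffices to prove the second assertion for $R_0\le|w_0|\le R_1$, with $R_0$ large. Then $w_k$ lies in

$$U_k=\{R_0\le|w|\le R_1^{(m+1)^k}\}.$$

Use the measure $d\nu=d\operatorname{vol}/|w|^4$. The part of $U_k$ where $\sigma$ is within $\rho$ of a given finite set has measure at most $C^{k+1}\rho^2$. Since the critical points of $\Lambda$ are simple, the Jacobian $|\det DP|^2|w|^4/|L(w)|^4$ is at least $c\rho^2$ when $\sigma$ is at distance at least $\rho$ from them.

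Lemma 1 gives $\nu(U_k\cap L^{-1}A)\le C^{k+1}\nu(A)^{1/2}$, and by iteration

$$\nu(U_0\cap L^{-k}A)\le C\nu(A)^{2^{-k}}.$$

For $A=\{w\in U_k:\operatorname{dist}(\sigma,V)<\eta_k\}$ these bounds are summable in $k$. The Borel–Cantelli lemma finishes the proof. □

Now fix a large $k_0$ and $b\in\mathbb C$ with $|b|\ge1/\varepsilon_{k_0}$. Start at time $k_0$ on the curve

$$w_{k_0}(t)=b\,\big(\Theta(\lambda^{k_0}t),1\big).\tag{7}$$

Along the whole curve, for $k\ge k_0$,

$$|w_k|\ge1/\varepsilon_k,\qquad\operatorname{dist}(\sigma_{k+1},\Lambda(\sigma_k))\le C|w_k|^{-m}\le\varepsilon_k.\tag{8}$$

Let $W=\{t:\operatorname{dist}(\sigma_k(t),V)\ge\eta_k\text{ for all }k\ge k_0\}$.

**Lemma 3** *If $k_0$ is large, there is a map $\psi:W\to\mathbb C$ such that:*

1. *$|\psi(t)-\psi(t')-(t-t')|\le|t-t'|/2$ whenever $t,t'\in W$ and $|t-t'|<\eta_{k_0}^2$;*
2. *$\operatorname{dist}(\sigma_k(t),\Theta(\lambda^k\psi(t)))\le\eta_k/2$ for $t\in W$ and $k\ge k_0$;*
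3. *for each $t_0\in W$ there is $\beta\ne0$ such that, locally uniformly in $\tau\in\mathbb C$,*
$$\operatorname{dist}\big(\sigma_k(t_0+\lambda^{-k}\tau),\ \Theta(\lambda^k\psi(t_0)+\beta\tau)\big)\longrightarrow0.$$

**Proof:** Let $t_0\in W$ and $D_k=D(t_0,\eta_k^2)$. Starting with $\psi_{k_0}(t)=t$, we construct holomorphic functions $\psi_k$ on $D_k$ with

$$\sigma_k=\Theta(\lambda^k\psi_k),\qquad|\psi_k'-1|\le1/4.$$

Suppose $\psi_k$ is given. By (8), on $D(t_0,2\eta_{k+1}^2)$ both $\Theta(\lambda^{k+1}\psi_k)$ and $\sigma_{k+1}$ stay within $\eta_{k+1}/2$ of $\sigma_{k+1}(t_0)$. On that spherical disc the inverse branches of $\Theta$ are holomorphic, with Lipschitz constant at most $C/\eta_{k+1}$.

Take the branch that recovers $\lambda^{k+1}\psi_k$ and apply it to $\sigma_{k+1}$. This defines $\lambda^{k+1}\psi_{k+1}$. Together with Cauchy's estimate, we obtain on $D_{k+1}$

$$\lambda^{k+1}|\psi_{k+1}-\psi_k|\le\varepsilon_k^{1/2},\qquad|\psi_{k+1}'-\psi_k'|\le\varepsilon_k^{1/2}\eta_{k+1}^{-2}.\tag{9}$$

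For large $k_0$ the last bounds add up to at most $1/8$, which closes the induction.

The number $\lambda^{k+1}\psi_{k+1}(t)$ is the $\Theta$-preimage of $\sigma_{k+1}(t)$ nearest to $\lambda^{k+1}\psi_k(t)$, because distinct preimages are at least $c\eta_{k+1}$ apart. So $\psi_k(t)$ does not depend on the center $t_0$. On $W$ put $\psi=\lim\psi_k$. Then $\lambda^k|\psi-\psi_k|\le\varepsilon_k^{1/2}$, which gives part 2.

For part 1, choose $k$ with $\eta_{k+1}^2\le|t-t'|<\eta_k^2$. The left side is at most $|t-t'|/4+2\varepsilon_k^{1/2}\le|t-t'|/2$.

For part 3, let $\beta=\lim\psi_j'(t_0)$. By (9) and the continuity of each $\psi_j'$, we have $\sup_{D_j}|\psi_j'-\beta|\to0$. Choose $j=j(k)$ with $3^j=o(k)$ and $k=o(4^j)$. Then $\lambda^k\eta_j^2\to\infty$ and $\lambda^k|\psi_j(t_0)-\psi(t_0)|\to0$. Finally, (8) and the Lipschitz continuity of $\Lambda$ give

$$\operatorname{dist}(\sigma_k,\Theta(\lambda^k\psi_j))\le C^k\varepsilon_j\longrightarrow0\quad\text{on }D_j.$$

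These estimates prove part 3. □

## 4 Dynamics of the methods for three or more equations

**Theorem 2** *Let $n\ge3$ and $p\ge m+2$. For every admissible $F$, the orbit of almost every $x\in\mathbb C^n$ under $\mathrm G_p$ is defined and converges to a solution of $F(x)=0$. Moreover, $\mathrm G_p$ is generally convergent on $\mathcal P_{n,d}$.*

**Proof:** For each $w_k$, the map $z_k\mapsto z_{k+1}$ in (6) fixes every point of $R$, so it is not constant. Hence (6) is a dominant rational map. Almost every orbit is defined, and preimages of null sets are null. We consider only orbits that are defined.

Write $e(z)=\operatorname{dist}(z,R)$ and $e_k=e(z_k)$. By (5), there is $c_0\in(0,1/4]$ such that

$$e(z)(1+|s|)^{1/4}\le c_0\quad\Longrightarrow\quad e(T(z,s))\le Ce(z)^p\le e(z)^{p-1}.\tag{10}$$

Since $|u(z)|\ge e(z)/N$, we also have

$$|b_ku(z_k)|\ge\frac{|w_k|\operatorname{dist}(\sigma_k,\infty)\,e_k}{N},\qquad\operatorname{dist}(s_k,\sigma_k)\le\frac C{|b_ku(z_k)|}.\tag{11}$$

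We say that an orbit is *close* at time $k$ if $e_k\le|w_k|^{-1/2}$. Steps 1 to 4 show that almost every orbit is close infinitely often. Steps 5 and 6 deduce convergence.

Let $\Sigma=\{\infty\}\cup H^{-1}(-1)$, a finite set. If $H$ is written in lowest terms, the numerator and denominator of $E(\cdot,s)$ have a common zero only when $s\in\Sigma$. So $T$ is a holomorphic map from $\widehat{\mathbb C}\times(\widehat{\mathbb C}\setminus\Sigma)$ to $\widehat{\mathbb C}$. Being rational, it has spherical derivative at most $C\operatorname{dist}(s,\Sigma)^{-C}$.

For $\theta\in\mathbb C$ define the doubly periodic functions

$$h(\theta)=\max_{\Theta(\theta')\in\Sigma}|\theta-\theta'|^{-1/2},\qquad S(\theta)=\sup_{i\ge0}2^{-i}h(\lambda^i\theta).$$

Both are integrable on the torus, and

$$S\ge h\ge2^{1/4},\qquad S(\lambda\theta)\le2S(\theta),\qquad\operatorname{dist}(\Theta(\theta),\Sigma)\ge c\,h(\theta)^{-4}.\tag{12}$$

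*Step 1: orbits that are never close.* Fix the curve (7) and a value $z_{k_0}$ independent of $t$. Each $z_k$ is then a meromorphic function of $t$. For a small constant $c_1$, let $X$ be the set of $t\in W$ with the following property:

$$\text{for every }k\ge k_0\text{ there is }i\ge0\text{ with }\ e_k(t)\,h(\lambda^{k+i}\psi(t))>c_14^i.\tag{13}$$

We claim that $X$ contains every $t\in W$ whose orbit is not close at any time $k\ge k_0$. For such an orbit, (11) gives $|b_ju(z_j)|\ge2$, so $|s_j|\le2|\sigma_j|$. By Lemma 3(2) and (12),

$$1+|s_j|\le Ch(\lambda^j\psi(t))^4.$$

Suppose (13) fails at some $k$. If $c_1$ is small, induction with (10) gives $e_{k+i}\le4^{-i}e_k$ and $e_{k+i+1}\le e_{k+i}^{p-1}$ for all $i$. Since $p-1>m$, the orbit becomes close. This contradiction proves the claim.

*Step 2: limits at a density point.* Suppose that $X$ has positive area. Multiplication by $\lambda$ is ergodic on the torus, and $\psi$ is locally bi-Lipschitz. So we can choose a density point $t_0\in X$ at which Birkhoff's theorem applies. With $S_k=S(\lambda^k\psi(t_0))$, this gives

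$$\log S_k=o(k),\qquad\lim_{A\to\infty}\ \limsup_{k\to\infty}\ \frac1k\sum_{j<k,\ S_j>A}\log S_j=0.\tag{14}$$

By (12), (13) and Lemma 3(2), for large $k$,

$$e_k(t_0)\ge c_1/S_k,\qquad\operatorname{dist}(\sigma_k(t_0),\Sigma)\ge cS_k^{-4}.\tag{15}$$

Counting points of the periodic set $\Theta^{-1}(\Sigma)$ shows that the proportion of a disc $D(\theta,\varrho)$ on which $h>A$ is at most

$$CA^{-4}\min\{h(\theta)^4,\ 1+\varrho^{-2}\}.$$

Apply this with $\theta=\lambda^{k+i}\psi(t_0)$, $\varrho=2\lambda^{k+i}\rho$ and $A=c_14^i/\kappa$. Use $h(\theta)\le2^iS_k$ and sum over $i$. By (13) and Lemma 3(1), for small $\rho$ and all $\kappa>0$,

$$\operatorname{area}\{t\in X\cap D(t_0,\rho):e_k(t)\le\kappa\}\le C\kappa^4\rho^2\min\{S_k^4,\ 1+(\lambda^k\rho)^{-2}\}.\tag{16}$$

Now let $k\to\infty$ along a subsequence, with radii $\rho_k\to0$ for which the minimum in (16) is at most $B$. Suppose that $z_k(t_0+\rho_k\tau)$ converges to a holomorphic map $Z:D(0,1)\to\widehat{\mathbb C}$, locally uniformly off a discrete set. Since $t_0$ is a density point of $X$, (16) gives

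$$\operatorname{area}\{\tau:e(Z(\tau))<\kappa\}\le CB\kappa^4\quad\text{for all }\kappa>0.\tag{17}$$

If $Z$ took a value in $R$, this area would be at least $c\kappa^2$ for small $\kappa$. Hence *every such limit omits $R$.*

*Step 3: discs of definite size.* Let $\delta_k\le\lambda^{-k}$ be the largest radius such that $z_k$ omits $R$ on $D(t_0,\delta_k)$. We claim that

$$\limsup\lambda^k\delta_k>0.\tag{18}$$

Suppose instead that $\lambda^k\delta_k\to0$. Since $R$ has at least three points, Montel's theorem bounds the spherical derivative of $z_k$ by $C/\delta_k$ on $D(t_0,\delta_k/2)$. Lemma 3(3) gives the same bound for $\sigma_k$.

Let $C_1$ be large. On $D(t_0,\delta_kS_k^{-C_1})$, both functions vary by at most $CS_k^{-C_1}$. By (8), (11), (14) and (15), $s_k$ is within $S_k^{-C_1}$ of $\sigma_k$ on this disc for large $k$. So $z_{k+1}$ varies there by at most $CS_k^{C-C_1}$. For $C_1$ large enough, this is less than $c_1/(2S_k)\le e_{k+1}(t_0)$. Thus

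$$\delta_{k+1}\ge\delta_kS_k^{-C_1}\quad\text{for all large }k.\tag{19}$$

Next, for each fixed $A$,

$$\delta_{k+1}\ge\delta_k/2\quad\text{for all large }k\text{ with }S_k\le A.\tag{20}$$

Otherwise, take a sequence of exceptions. After passing to a subsequence, $z_k(t_0+\delta_k\tau)$ converges on the unit disc to a map $Z$, which omits $R$ by Step 2. We may also assume that $\sigma_k(t_0+\delta_k\tau)$ tends to a constant $\sigma$, and $\sigma\notin\Sigma$ by (15).

By (11), $z_{k+1}(t_0+\delta_k\tau)$ then converges locally uniformly to $T(Z,\sigma)$. This limit also omits $R$, because $S_{k+1}\le2A$. So $z_{k+1}$ omits $R$ on $D(t_0,\delta_k/2)$ for large $k$ in the sequence. This contradiction proves (20).

Choose $A$ large in (14). Then (19) and (20) give $\delta_k\ge3^{-k}$ for large $k$. Since $\lambda\ge4$, this contradicts $\lambda^k\delta_k\to0$ and proves (18).

*Step 4: $X$ is null.* By (18), there are $\rho_0>0$ and a subsequence along which:

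- $\delta_k\ge\rho_0\lambda^{-k}$;
- $\lambda^k\psi(t_0)$ converges on the torus to a point $\theta$;
- $z_k(t_0+\rho_0\lambda^{-k}\tau)$ converges on the unit disc to a map $Z_0$.

Define holomorphic maps from the unit disc to $\widehat{\mathbb C}$ by

$$\Theta_i(\tau)=\Theta\big(\lambda^i(\theta+\beta\rho_0\tau)\big),\qquad Z_{i+1}=T(Z_i,\Theta_i),$$

removing the isolated singularities. We show by induction that $z_{k+i}(t_0+\rho_0\lambda^{-k}\tau)\to Z_i$ off a discrete set. If this holds for $i$, then $Z_i$ satisfies (17) with $B=1+\rho_0^{-2}$, and so omits $R$. Lemma 3(3) and (11) then give the convergence for $i+1$, after we exclude the discrete set $\Theta_i^{-1}(\Sigma)$.

By Montel's theorem, $(Z_i,Z_{i+1},Z_{i+2})$ converges along a subsequence to some $(Y_0,Y_1,Y_2)$. These limits still satisfy (17), so they omit $R$.

Given $s\notin\Sigma$, there are points $\tau_i\to0$ with $\Theta_i(\tau_i)=s$. Passing to the limit gives $T(Y_0(0),s)=Y_1(0)$ for every such $s$. In the same way, $T(Y_1(0),s)=Y_2(0)$.

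For $z\notin R$, the map $T(z,\cdot)$ is constant only if $H(z)=-1$, and then its value is $K(\infty)=z_*$. Hence $Y_1(0)=z_*$ and $H(z_*)=-1$. But by (2), $H(z_*)$ is $0$ if $z_*\in R$ and $\infty$ otherwise. This contradiction shows that $X$ is null.

By Lemma 2, for almost every orbit and all large $k_0$, the point $w_{k_0}$ lies on a curve (7) with $t\in W$. Step 1 and Fubini's theorem in $(z_{k_0},b,t)$ now show that almost every orbit is close infinitely often.

*Step 5: the pole of the parameter.* A close orbit may still be thrown away from $R$, because $s_k$ has a pole at $b_ku(z_k)=-1$. Fix $w_0$ as in Lemma 2. We show that, for almost every $z_0$, either the orbit converges to a solution or $|s_j|\le|w_j|$ for all large $j$.

Let $\Omega_k=\{z:e(z)\ge|w_k|^{-2}\}$. If $z_k\notin\Omega_k$ infinitely often, then $(z_k,y_k)$ comes arbitrarily near some $(r,0)$, and the orbit converges by Theorem 1. So we may assume that $z_k\in\Omega_k$ for all $k\ge k_1$, with $k_1$ large. In this step area is spherical, and we put $d\mu=d\operatorname{area}/e(z)^2$.

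By the Vandermonde determinant, a nontrivial combination $\sum_{r\in R}c_r(z-r)^{-p}$ vanishes to order less than $N$ at each finite point outside $R$. The same holds at infinity after multiplication by $z^p$. So $K$ has local degree less than $N$ outside $R$. Near $R$, its Jacobian from area to $\mu$ is bounded below. Lemma 1 gives

$$\operatorname{area}(K^{-1}A)\le C\mu(A)^{1/N}.\tag{21}$$

With $g=(z-z_*)(f')^6$, the first half of step $k$ is the map

$$E_k(z)=\frac{zg\,(f'+b_kf)+a_kf^7}{(g+f^6)(f'+b_kf)}.$$

Its numerator and denominator have degree at most $7N$ and coefficients $O(|w_k|)$. Their Wronskian is

$$b_k^2f^2(W_0+\sigma_kW_1)+O(|w_k|),$$

where $W_0+\sigma W_1$ is the Wronskian of $zg+\sigma f^6$ and $g+f^6$. This polynomial is nonzero for every $\sigma\in\mathbb C$, since $E(\cdot,\sigma)$ is not constant. As it is affine in $\sigma$, its norm is bounded below.

Since $|b_k|\ge\eta_k|w_k|$, the Wronskian of $E_k$ has norm at least $1$ for large $k$. So the spherical derivative of $E_k$ is at least $c|w_k|^{-2}$ times the product of the distances to $14N-2$ points. Lemma 1 gives

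$$\operatorname{area}(E_k^{-1}A)\le C|w_k|^4\operatorname{area}(A)^{1/(14N)}.$$

Combining this with (21), we get

$$\mu\big(\Omega_k\cap(K\circ E_k)^{-1}A\big)\le C|w_k|^8\mu(A)^{1/(14N^2)}.\tag{22}$$

Suppose $\mu(A)\le|w_{k+1}|^{-1/2}$. Since $|w_{k+1}|\ge|w_k|^{m-1}$ and $m\ge512N^2$, we have $\mu(A)^{1/(28N^2)}\le|w_k|^{-9}$. So (22) is at most $\mu(A)^{1/(28N^2)}$, and this is at most $|w_k|^{-1/2}$. The estimate can therefore be iterated backwards.

Let $A_j$ be the set of values $z_j$ for which $|s_j|>|w_j|$. As $|\sigma_j|\le|w_j|^{1/2}$, its points satisfy $|1+b_ju(z)|\le2|w_j|^{-1/2}$. The function $u$ is small only near $R$, where it is a local coordinate. Hence $\mu(A_j)\le C/|w_j|\le|w_j|^{-1/2}$.

It follows that the values $z_{k_1}$ whose orbit stays in the sets $\Omega_k$ and has $z_j\in A_j$ form a set of $\mu$-measure at most

$$\exp\Big(-\tfrac12(28N^2)^{-(j-k_1)}\log|w_j|\Big).$$

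These bounds are summable, because $\log|w_j|\asymp m^j$. The Borel–Cantelli lemma proves the assertion.

*Step 6: conclusion.* Almost every orbit that does not converge has a large time $k$ at which it is close and from which on $|s_j|\le|w_j|$. By (10) and induction, for all $j\ge k$,

$$e_{j+1}\le e_j^{p-1}\le|w_j|^{-(m+1)/2}\le|w_{j+1}|^{-1/2}.$$

Since $p-1>m$, both $e_j$ and $u(z_j)w_j$ tend to zero. By Theorem 1 the orbit converges after all. So the starting points without convergence form a null set.

Finally, if $F$ has simple solutions and $f(z_*)\ne0$, the proof of Theorem 1 holds uniformly for nearby systems. Reaching a small neighborhood of a solution in finitely many steps is then an open condition on $(F,x)$. By Fubini's theorem, the resulting open set has full measure. □

## 5 Dynamics of the methods for two equations

For $n=2$ there is only one coordinate $y$ in which to store a parameter. We give two methods, both with points of indeterminacy at the solutions. The first is

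$$\sigma=y/u(z),\qquad z^+=T(z,\sigma),\qquad y^+=\Lambda(\sigma)\,u(z^+).\tag{23}$$

**Theorem 3** *Let $p\ge m+2$ and let $F\in\mathcal P_{2,d}$ be admissible. For almost every starting point in $\mathbb C^2$, the iterates $x^{(k)}$ of (23) converge to a solution $\alpha$. Moreover, $\|x^{(k)}-\alpha\|\le\exp(-cp^k)$ for large $k$, with $c>0$ depending on the orbit.*

**Proof:** Now $s_k=\sigma_k=\Theta(\lambda^kt)$ exactly. Steps 2 to 4 above apply with $W=\mathbb C$ and $\psi(t)=t$, and (11) is not needed. So for almost every orbit (13) fails at some $k$, with $e_k>0$.

As in Step 1, (10) then gives $e_j\to0$ and $e_{j+1}\le Ce_j^p$ for $j\ge k$, with $z_j$ staying near one root. The failure of (13) and (12) also give $|\sigma_j|=O(256^j)$. Both $z_j-r$ and $y_j=\sigma_ju(z_j)$ therefore satisfy the stated bound. □

For instance, the system $(x-3)^2-16y^2=1$, $x^2-y^2=1$ of [1] is admissible if its second unknown is taken as $z$. In that case $25f=25z^4-34z^2+5$.

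Theorem 3 does not provide an open set of convergent orbits. To obtain one, we store an iteration counter instead:

$$w=y/u(z),\qquad z^+=z-\frac2w\,u(z),\qquad y^+=(w+1)\,u(z^+).\tag{24}$$

This is Newton's method for $f$ with damping factors $2/(w_0+k)$. The use of small damping to follow the Newton flow is classical [2, 15].

**Theorem 4** *The rational method (24) is generally convergent on $\mathcal P_{2,d}$.*

**Proof:** Assume that $F$ is admissible, that $f$ and $f'$ have simple zeros, and that no two critical values of $f$ have a real ratio. These conditions hold for $x_2=x_1^d$, $x_2^d-Nx_1+c=0$ with generic $c\in\mathbb C$, where $f=z^N-Nz+c$. So they hold outside a proper real algebraic set of systems.

Fix $w_0\notin\mathbb Z$ and let $g_k(z)=z-2u(z)/(w_0+k)$. Near a root $r$,

$$g_k(z)-r=(z-r)\Big(1-\frac2k\big(1+O(|z-r|)+O(1/k)\big)\Big).$$

An orbit that enters a small fixed disc about $r$ at a late time therefore has $z_k-r=O(k^{-3/2})$ and $y_k\to0$. This entrance condition is open in $(F,x)$. It remains to show that it holds for almost every $z_0$.

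Near each zero $\xi$ of $f'$, choose a conformal coordinate $\omega$ with $f=f(\xi)\exp(-\omega^2/2)$. Work in a small disc $|\omega|\le\omega_0$, and at time $k$ put $\zeta=\omega\sqrt{k/2}$. Taylor expansion gives, as $k\to\infty$,

$$\zeta^+=\zeta+\zeta^{-1}+o(1),\qquad(\omega^+)^2=\omega^2+\frac2k\big(2+\zeta^{-2}+o(1)\big).\tag{25}$$

The first estimate is locally uniform for $\zeta\ne0$. The second is uniform for $|\zeta|\ge1$, $|\omega|\le\omega_0$.

Consider an orbit that lies in the sector $|\zeta|\ge2$, $|\arg\omega^2|\le\pi/4$ at a late time. By (25), it stays in the sector until it reaches $\omega_0/2\le|\omega|\le\omega_0$. On this compact part of the sector, $|f|<|f(\xi)|$, and $\arg f$ differs from the arguments of the other critical values.

The flow $\dot z=-u(z)$ multiplies $f$ by $\exp(-t)$. So it carries this compact set to the roots, at a positive distance from the zeros of $f'$. By the convergence of Euler's method, the orbit does the same, and it converges.

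In either half plane $\pm\operatorname{Re}\zeta>0$, the iterates of $\zeta+\zeta^{-1}$ tend to infinity with $\zeta_j^2\sim2j$, locally uniformly. So they enter the sector. This has two consequences.

(a) The proportion of the disc $|\zeta|<3/2$ whose orbits from time $k$ do not converge tends to zero as $k\to\infty$.

(b) For large $k$, the $2N-2$ critical points of $g_k$ lie near the points $\zeta=\pm1$, by Hurwitz's theorem. Their forward images never lie in any of the discs $|\zeta|<3/2$.

Outside the discs $|\omega|\le\omega_0$, we have $f(g_k(z))/f(z)=1-2/k+O(k^{-2})$ uniformly. Together with (25), this shows that a late step lowers $\log|f|$ by at least $c/k$, unless $|\zeta|\le1$. So an orbit that is defined and does not converge has $|\zeta_k|\le1$ infinitely often.

Fix a large $k_0$ and consider such a time $k$. By (b), $g_{k-1}\circ\dots\circ g_{k_0}$ has a univalent inverse branch on $|\zeta|<3/2$ that sends $\zeta_k$ to $z_{k_0}$. This branch omits $\infty$ and the roots.

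Koebe's theorem and (a) give discs of bounded radius, centered at $z_{k_0}$, in which the proportion of points without convergence tends to zero. Thus the set of these points contains none of its density points, and it is null. □

## 6 Conclusions

Generally convergent rational methods exist for complex polynomial systems of every degree $d\ge2$ in every dimension $n\ge2$. McMullen's obstruction is therefore special to one variable. For $n\ge3$, almost everywhere convergence is compatible with arbitrarily high local order on every admissible system, including those with multiple or nonreal solutions.

These are existence results. The methods require an elimination of size $d^n$, and we give no bound on the number of steps needed to reach a neighborhood of a solution. The starting points are complex, so the theorems say nothing about orbits confined to $\mathbb R^n$.

For $n=2$ we obtained general convergence and high order with two different methods, and the generally convergent one is only sublinear. We leave open whether a generally convergent rational method for two equations can also be holomorphic and superattracting at the solutions.
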